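# Lower bounds for root-oblivious flooding approximations of the Directed Steiner Tree problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Watel and Weisser (COCOA 2014) approximate the Directed Steiner Tree problem with $k$ terminals by letting water rise from the terminals to the root. When the flow becomes *degenerate*, their algorithm discards the last saturated arc. They state a ratio $O(\sqrt k)$ on the shortest paths instance, and suggest that another treatment of degenerate flows might do better.

We show that the stated guarantee is false: the worst-case ratio of that algorithm is exactly $k$. A small modification restores the guarantee. We then study all *root-oblivious* treatments, which may use unlimited computation and the whole instance except the arcs leaving the root. If the flow is kept non-degenerate, and only arcs that can take part in a degeneracy are discarded, the best ratio is $\Theta(\sqrt k)$. If degeneracy is tolerated, but the trees held at time $t$ have density at most $t$ and together use $\mathrm{poly}(k)$ arcs out of each node, the best ratio lies between $k^{1/3-o(1)}$ and $O(k^{1/3})$. Both lower bounds are unconditional and allow randomization.

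**Keywords:** Directed Steiner Tree, Greedy algorithm, Lower bound

## 1 Introduction

We study how well one family of fast heuristics can approximate the following problem.

*Problem 1.* An instance $\mathcal I$ of the *Directed Steiner Tree* problem (DST) consists of a directed graph $G$ on $n$ nodes, nonnegative arc weights $\omega$, a root $r$ and a set $X$ of $k$ terminals. The goal is a tree directed away from $r$ that contains $X$ and has minimum cost $\omega^*$.

For each fixed $l$, Charikar *et al.* obtain the ratio $O(k^{1/l})$ in polynomial time [3–5], and $O(\log^2k/\log\log k)$ is possible in quasi-polynomial time [6]. Recent work rules out polylogarithmic ratios in polynomial time under complexity assumptions [7, 8]. The algorithm of [3] repeatedly buys a tree of small *density*, that is, of small cost per terminal. It works in the following instance.

**Definition 1.** *The* shortest paths instance *$\mathcal I^\triangleright=(G^\triangleright,r,X,\omega^\triangleright)$ has an arc $(u,v)$ whenever $v\ne u$ is reachable from $u$ in $G$. Its weight $\omega^\triangleright(u,v)$ is the distance from $u$ to $v$.*

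Watel and Weisser [1] find trees of small density with a much lighter procedure, FLAC. Arcs are pipes, terminals are sources of water, and the first tree of saturated pipes to reach the root is bought. An arc is discarded if it makes the flow degenerate, by closing a cycle or by opening a second route from a node to a terminal. The resulting algorithm, $\mathrm{Greedy}_{\mathrm{FLAC}}$, performs very well in their experiments. When run on $\mathcal I^\triangleright$ it is called $\mathrm{Greedy}_{\mathrm{FLAC}}^\triangleright$, and Theorem 2 of [1] states that its ratio is $4\sqrt{2k}$. The paper ends by proposing to look for other treatments of degenerate flows with a ratio below $\sqrt k$.

The hardness results above do not address this proposal, because every fixed exponent is attainable in polynomial time. We know of no earlier lower bound for such treatments. The closest result in spirit is that of Paschmanns and Traub [9], who show that a class of moat-growing algorithms for the undirected problem cannot certify a ratio below $12/7$.

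**Our results.** We disprove Theorem 2 of [1] and repair the algorithm. We then determine the best exponent in two classes of *floods*, both of which contain FLAC. A flood may use unlimited computation, randomness and the results of its earlier calls. It does not look at the arcs leaving the root, which only determine when it stops.

- A *strict* flood keeps the flow non-degenerate by any rule. It may discard and restore any arc that can take part in a degeneracy.
- A *tolerant* flood of *width* $M$ accepts degeneracy. At time $t$ each node holds a tree of density at most $t$, and these trees together use at most $M$ arcs out of each node.

| Algorithm | Lower bound on the ratio | Upper bound |
|---|---|---|
| $\mathrm{Greedy}_{\mathrm{FLAC}}^\triangleright$ | $k$ (and $k/2$ however ties are broken) | $k$ [1] |
| Best strict flood | $\sqrt k/20$ | $4\sqrt{2k}$ |
| Best tolerant flood of width $M$, $2k\le M\le 2^{k^{o(1)}}$ | $k^{1/3-o(1)}$ | $O(k^{1/3})$ |

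Table 1: Summary of the results. The last two lower bounds hold for infinitely many $k$.

The instances for the three lower bounds have $k+3$, $k^{O(\log k)}$ and $2^{k^{2/3+o(1)}}$ nodes respectively. For strict floods, instances of polynomial size already give $k^{1/2-\varepsilon}$.

Our counterexample concerns the algorithm as specified in [1]. The abstract of the journal version [2] repeats the $O(\sqrt k)$ claim, but we have not seen its full text.

The upper bounds adapt the second and third levels of the algorithm of [3], so our main contribution is the lower bounds. The graph of Section 3 is an affine analogue of the subset incidences in the integrality gap of Zosin and Khuller [10]. Hiding a useful set among similar decoys is familiar from lower bounds for composable core-sets [11] and universal set cover [12].

Section 2 gives the counterexample and the repair. Section 3 treats strict floods, and Section 4 treats tolerant floods.

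## 2 The ratio of $\mathrm{Greedy}_{\mathrm{FLAC}}^\triangleright$

### 2.1 The algorithm

We assume that no arc enters $r$ and no arc leaves a terminal. The second condition is obtained by replacing each terminal with a pendant copy attached by an arc of weight $0$. For a tree $T$, we write $k(T)$ for its number of terminals and $d(T)=\omega(T)/k(T)$ for its density. Logarithms are binary, and $a^+=\max(a,0)$.

FLAC maintains a set $G_{SAT}$ of arcs, initially empty. Let $T_v(t)$ be the union of the paths of $G_{SAT}$ from $v$ to terminals at time $t$, and let $k_v(t)=k(T_v(t))$. Each arc entering $v$ is fed with water at rate $k_v(t)$. It is *saturated* once the amount received equals its weight; an arc of weight $0$ is saturated as soon as it is fed.

A saturated arc joins $G_{SAT}$, unless this would create a cycle or two distinct paths from some node to some terminal. In that case the arc is *marked* and never used. Simultaneous saturations are processed in arbitrary order. When an arc $(r,v)$ is saturated, FLAC returns it together with $T_v(t)$.

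The greedy algorithm buys the returned tree, removes its terminals from $X$, and calls FLAC again on empty pipes. At the end, arcs of $G^\triangleright$ are replaced by shortest paths of $G$.

Lemma 4 of [1] rests on the invariant
$$\omega(T_v(t))+\int_0^t k_v=t\,k_v(t).\tag{1}$$
It is clear for a terminal. For any other node $v$ it follows by induction, since each child $w$ contributes $\int_0^tk_w-\omega(v,w)$ to $\int_0^tk_v$. In particular, the density of the returned tree equals the stopping time.

A *broom* rooted at $u$ consists of an arc $(u,v)$ of $G^\triangleright$ and arcs from its *centre* $v$ to some terminals. A single arc from $u$ to a terminal is also a broom. We use two known results.

**Lemma 1 ([4, 5]).** *Let $T$ be a tree of $G^\triangleright$ with $K$ terminals, rooted at a non-terminal $u$. These terminals are spanned by a tree of height at most 2, rooted at $u$, of cost at most $2\sqrt{2K}\,\omega(T)$. Hence some broom rooted at $u$, using only terminals of $T$, has density at most $2\sqrt{2K}\,d(T)$.*

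**Lemma 2 ([3]).** *Let $0<\alpha\le1$. If every call made with $K$ remaining terminals returns a tree of density at most $cK^{\alpha-1}\omega^*$, then the greedy algorithm has ratio at most $ck^\alpha/\alpha$.*

### 2.2 A counterexample

An arc leaving $v$ may be marked because of a degeneracy at an ancestor of $v$. A useless node can therefore cut off a useful one.

Fix $k\ge3$, $s\in\{1,2\}$ and $D>5$. The nodes are $r,v,w$ and the terminals $a_1,\dots,a_s,x_1,\dots,x_{k-s}$. The arcs are as follows.

| Arc | $(v,a_j)$ | $(w,v)$ | $(w,x_i)$ | $(v,x_i)$ | $(r,x_i)$ | $(r,v)$ | $(r,w)$ |
|---|---|---|---|---|---|---|---|
| Weight | $1$ | $2$ | $4$ | $5$ | $D$ | $sD$ | $kD$ |

The instance $\mathcal I^\triangleright$ keeps these weights. It adds the arcs $(w,a_j)$ of weight $3$ and $(r,a_j)$ of weight $sD+1$.

**Lemma 3.** *Suppose that all the $a_j$ and at least one $x_i$ remain in $X$. If $s=2$, FLAC on $\mathcal I^\triangleright$ returns a single arc $(r,x_i)$. The same holds for $s=1$ if ties are broken in favour of $(w,v)$.*

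*Proof.* The arcs $(v,a_j)$ join $G_{SAT}$ at time $1$. The arc $(w,v)$ joins at time $1+2/s\le3$, before the arcs $(w,a_j)$, which are marked at time $3$. At time $4$, the arcs from $w$ to the remaining $x_i$ join $G_{SAT}$. At time $5$, the corresponding arcs $(v,x_i)$ are saturated. Each would create a second path from $w$ to $x_i$, so each is marked.

Thus $k_v(t)=s$ for all $t\ge1$. At time $D$, the arc $(r,v)$ has received $s(D-1)$, the arc $(r,w)$ at most $k(D-1)$, and each $(r,a_j)$ exactly $D$. None of them is saturated, whereas the arcs from $r$ to the remaining $x_i$ are. □

**Theorem 1.** *For every $k\ge3$, the worst-case ratio of $\mathrm{Greedy}_{\mathrm{FLAC}}^\triangleright$, over all instances and orders of ties, is exactly $k$. It is at least $k/2$ however ties are broken.*

*Proof.* By Lemma 3, the algorithm buys all $k-s$ arcs $(r,x_i)$. It then pays at least $sD$ to reach $a_1$, for a total of at least $kD$. The tree through $v$ costs at most $sD+5k$, so the ratio approaches $k/s$ or more as $D\to\infty$. The upper bound $k$ is Theorem 1 of [1], applied to $\mathcal I^\triangleright$. □

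*Remark 1.* This contradicts the bound $4\sqrt{2k}$ for every $k>128$, under any order of ties. The gap is in Lemma 6 of [1]. Its proof needs the arcs from the centre of the best broom to its terminals to enter $G_{SAT}$. Lemma 2 of [1] only shows that they enter it *or are marked*.

### 2.3 A repair

For each node $v\neq r$, add to $\mathcal I^\triangleright$ a *twin* $v^\circ$. Its only arcs are $(r,v^\circ)$, of weight $\omega^\triangleright(r,v)$, and the arcs $(v^\circ,x)$ for $x\in X$, of weight $\omega^\triangleright(v,x)$. Arcs of infinite weight are omitted. Run $\mathrm{Greedy}_{\mathrm{FLAC}}$ on this graph, and identify $v^\circ$ with $v$ in the output. The graph has $O(n)$ nodes, so the time bound $O(n^3k^2)$ of [1] still holds.

**Theorem 2.** *With twins, the ratio is at most $4\sqrt{2k}$.*

*Proof.* Before a call stops, no arc of $G_{SAT}$ enters $v^\circ$. Terminals have no outgoing arcs, so no arc $(v^\circ,x)$ is ever marked. By time $t$, the arc $(r,v^\circ)$ has therefore received $\sum_{x\in X}(t-\omega^\triangleright(v,x))^+$.

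If a broom rooted at $r$ has centre $v$, terminal set $Y$ and density $\delta$, then
$$\sum_{x\in Y}(\delta-\omega^\triangleright(v,x))=\omega^\triangleright(r,v).$$
So the call stops by time $\delta$. By (1) and Lemma 1, a call with $K$ terminals returns a tree of density at most $2\sqrt{2K}\,\omega^*/K$. Lemma 2 concludes the proof. □

## 3 Avoiding degenerate flows

### 3.1 Floods

Let $H$ be the weighted graph $G^\triangleright-r$. As no arc enters $r$, it does not depend on the arcs leaving $r$. Everything FLAC does before stopping is determined by $H$ and the remaining terminals. Our model keeps this property and the stopping rule.

**Definition 2.** *A* flood *specifies, for each node $v$ of $H$ and each $t\ge0$, a tree $T_v(t)$ of $H$ rooted at $v$. The trees are piecewise constant and right-continuous in $t$. They may depend arbitrarily on $H$, the remaining terminals, the trees returned by earlier calls and random bits, but on nothing else.*

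*Put $k_v(t)=k(T_v(t))$. A call stops at the first time $t$ at which some $v$ satisfies $k_v(t)>0$ and $\int_0^tk_v\ge\omega^\triangleright(r,v)$. It returns $(r,v)$ together with $T_v(t)$. Ties follow a fixed order of the nodes.*

The *ratio* of a flood is the ratio of the greedy algorithm that calls it, taken in expectation if the flood is randomized.

*Remark 2.* Ignoring the root arcs is not an obstacle by itself. Suppose $T_v(t)$ maximizes $t\,k(T)-\omega(T)$ over all trees rooted at $v$. Then $\int_0^tk_v$ equals this maximum, every call returns a tree of minimum density, and the ratio is $O(\log k)$. Our lower bounds arise because the trees of different nodes must fit together.

Call an arc *harmless* if it lies on no cycle of $H$, and every path of $H$ through it is the only path between its two ends. Such an arc cannot take part in any degeneracy.

**Definition 3.** *A flood is* strict *if it arises as follows. The arcs of $H$ start empty, and each arc entering $v$ is fed at rate $k_v(t)$. At each time, a rule selects a set $G_t$ of saturated arcs such that:*

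1. *$G_t$ contains no cycle and no two distinct paths from a node to a terminal;*
2. *$G_t$ contains every harmless saturated arc.*

*The tree $T_v(t)$ is the union of the paths of $G_t$ from $v$ to terminals. The rule may also drain water from the arcs entering a node whose tree has lost a terminal.*

FLAC is strict. So are the rules that discard the oldest or the heaviest arc of a degeneracy, and the rules that recompute $G_t$ from scratch by an exact optimization on $H$.

### 3.2 The instance

Let $p$ be a prime, $\ell\ge1$, $q=p^\ell$ and $X=\mathbb F_p^{2\ell}$, so that $k=q^2$. A *flat* is an affine subspace of $X$. Besides the root and the terminals, the graph has:

- a node $S$ for each flat of dimension $\ell$, with arcs of weight $0$ to its $q$ points;
- a node $Z$ for each flat of dimension $\ell-1$, with arcs of weight $1$ to all nodes $S\supset Z$;
- a node $y$, with arcs of weight $0$ to all terminals.

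Each $Z$ lies in $b=(pq-1)/(p-1)\le2q$ flats $S$, and these flats cover $X$. The only further arcs of $H$ are the arcs $(Z,x)$, of weight $1$. The root arcs will be chosen later.

A node $Z$ can span $X$ at cost $b$, but all its children contain the points of $Z$. To avoid degeneracy, nearly all of them must give up those points. We show that a child cannot do this for most of its parents at once, unless it gives up almost everything.

### 3.3 Approximation ratio of strict floods

**Lemma 4.** *Let $S$ be a flat of dimension $\ell$, let $A\subseteq S$, and let $Z$ be a uniformly random flat of dimension $\ell-1$ in $S$. Then $\mathbb E\,(|A|-2p|A\cap Z|)^+\le p-1$.*

*Proof.* Assume $a=|A|>0$ and put $N=|A\cap Z|$. A point of $S$ lies in $Z$ with probability $1/p$. Two distinct points do so with probability $\frac1p\cdot\frac{q/p-1}{q-1}\le 1/p^2$. Hence $\mathbb EN=a/p$ and $\operatorname{Var}N\le a(p-1)/p^2$.

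Since $a(a-2pN)\le(a-pN)^2$, the expectation in the statement is at most $p^2\operatorname{Var}(N)/a\le p-1$. □

**Lemma 5.** *In the first call of any strict flood, at any time $t<1$, the average of $k_Z(t)$ over all nodes $Z$ is less than $(p+2)q$.*

*Proof.* Let $A_S=\{x:(S,x)\in G_t\}$. No arc $(Z,x)$ is saturated before time $1$. So the terminals of $T_Z(t)$ form the union of the sets $A_S$ with $(Z,S)\in G_t$.

These sets are disjoint by condition 1 of Definition 3. Together they contain at most $|Z|=q/p$ points of $Z$. Therefore
$$k_Z(t)\le 2p\cdot\frac qp+\sum_{S\supset Z}\bigl(|A_S|-2p|A_S\cap Z|\bigr)^+ .$$
The incidence graph of the flats is biregular. Choosing $Z$ uniformly and then $S\supset Z$ uniformly thus gives the same distribution as choosing $S$ first and then $Z\subset S$. By Lemma 4, the average of the sum is at most $b(p-1)<pq$. □

**Theorem 3.** *Let $p$ be a prime and $k=p^{2\ell}$. For every strict flood there is an acyclic instance, with $k$ terminals and $O(k^{\ell+1})$ nodes, on which the expected cost of the solution is at least $\frac{\sqrt k}{4p+12}\,\omega^*$.*

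*Proof.* The trees of the first call do not depend on the root arcs. Integrating Lemma 5 over time and averaging over the random bits, we find a node $Z^*$ with
$$\mathbb E\int_0^1k_{Z^*}<(p+2)q.$$
Give $(r,Z^*)$ the weight $R=2(p+2)q$, every other arc $(r,Z)$ the weight $2k$, and $(r,y)$ the weight $k$. Then $\omega^*\le R+b\le(2p+6)q$.

The arcs leaving $y$ are harmless and are saturated at time $0$. So $k_y(t)=k$ throughout, and $(r,y)$ is saturated at time $1$. Consider the other root arcs of $G^\triangleright$ at that time.

- An arc $(r,x)$ has received $1$ and weighs at least $\min(k,R)>1$.
- An arc $(r,S)$ has received at most $q$ and weighs at least $\min(2k,R)>q$.
- An arc $(r,Z)$ with $Z\ne Z^*$ has received at most $k$ and weighs $2k$.
- By Markov's inequality, $(r,Z^*)$ has received less than $R$ with probability at least $1/2$.

With probability at least $1/2$, the algorithm therefore buys the tree through $y$, of cost $k$. The expected ratio is at least $(k/2)/((2p+6)q)=q/(4p+12)$. □

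Taking $p=2$ gives the ratio $\sqrt k/20$ with $k^{O(\log k)}$ nodes. Fixing $\ell$ and letting $p$ grow gives $\Omega(k^{1/2-1/(2\ell)})$ with polynomially many nodes.

*Remark 3.* Theorem 3 is tight up to a constant factor. Consider the rule that selects exactly the saturated arcs entering terminals. Any other saturated arc $(u,v)$ has been fed, so $v$ reaches some terminal $x$. The two paths $u,v,x$ and $u,x$ then show that $(u,v)$ is not harmless. Hence this rule is strict. Under it every node behaves like its twin, and the proof of Theorem 2 gives the ratio $4\sqrt{2k}$.

## 4 Tolerating degenerate flows

In Section 3, a node had to take the whole tree of a child or none of it. A natural relaxation lets it take only the part that it needs.

**Definition 4.** *A flood is* tolerant of width $M$ *if, in every call and at every time $t$:*

1. *$\omega(T_v(t))\le t\,k_v(t)$ for every node $v$;*
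2. *in the union of all the trees $T_v(t)$, every node has at most $M$ outgoing arcs.*

Here $M$ is a function of the initial number $k$ of terminals. Condition 1 is the inequality contained in (1). Condition 2 holds with $M=k$ whenever each node stores one next hop per terminal and all trees follow these hops. In particular, FLAC has width $k$. The trees may change completely from one moment to the next.

### 4.1 A flood with ratio $O(k^{1/3})$

For each non-terminal node $u$ of $H$, build brooms $P_1,P_2,\dots$ rooted at $u$. The broom $P_i$ has minimum density among those using no terminal of $P_1,\dots,P_{i-1}$. The densities are nondecreasing, and the sequence can be computed in polynomial time. Let $T_u(t)$ be the union of the $P_i$ of density at most $t$.

Condition 1 holds. In the union of all the trees, a node has at most $k$ arcs to terminals and at most $k$ arcs to centres of its own brooms. The width is thus at most $2k$. This is essentially the third level of the algorithm of [3], written as a flood.

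**Lemma 6.** *Let $T$ be a tree with $K$ terminals and let $s$ be an integer with $1\le s\le K$. Then $T$ has a subtree $T'$ with $s\le k(T')<2s$ and $d(T')\le2d(T)$.*

*Proof.* List the terminals in depth-first order, and cut the list into consecutive groups with sizes in $[s,2s)$. For each group, take the smallest subtree containing it. The terminals below an arc form an interval of the list. The arc is used only by groups that this interval meets without containing, and there are at most two of those. The subtrees thus cost at most $2\omega(T)$ in total, so one has density at most $2d(T)$. □

**Theorem 4.** *This tolerant flood of width $2k$ has ratio at most $150\,k^{1/3}$.*

*Proof.* Consider a call with $K$ terminals, and put $q=K^{1/3}$ and $\delta=\omega^*/K$. Apply Lemma 6 to an optimal tree, with $s=\lceil q^2\rceil$. We obtain a subtree $T'$, rooted at a node $u$, with $q^2\le k(T')\le4q^2$ and $d(T')\le2\delta$. We claim that the call stops by time $25q\delta$.

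Suppose first that $u=r$. Lemma 1 gives a broom rooted at $r$ of density at most $12q\delta$. Each $T_v(t)$ contains all terminals within distance $t$ of $v$. As in Theorem 2, the call stops by time $12q\delta$.

Suppose now that $u\neq r$, and let $t_1=23q\delta$. If $T_u(t_1)$ missed more than half of the terminals of $T'$, the missed ones would be spanned from $u$ by a tree of density at most $4\delta$. Lemma 1 would give a broom on missed terminals of density at most $2\sqrt{8q^2}\cdot4\delta\le t_1$. This contradicts the definition of $T_u(t_1)$. Hence $k_u(t)\ge q^2/2$ for $t\ge t_1$. Since $\omega^\triangleright(r,u)\le\omega^*=q^3\delta$, the call stops by time $t_1+2q\delta$, as claimed.

Suppose the call stops at time $t$ with the arc $(r,v)$. As $k_v$ is nondecreasing, $\omega^\triangleright(r,v)\le t\,k_v(t)$. With condition 1, the returned tree has density at most $2t\le50K^{-2/3}\omega^*$. Lemma 2 concludes the proof. □

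### 4.2 The instance

To match Theorem 4 we need many levels, because a node can use arcs of $H$ to skip any of them. Each level will have its own decoy terminals, and its own hidden index saying which arcs are useful.

Fix integers $h\ge2$ and $M\ge1$, and set
$$g=2^h,\qquad q=g^h,\qquad k=q^3,\qquad \beta=hk^2M,\qquad B_j=\beta^{4^{h-j}}\quad(1\le j<h).$$
Let $\Sigma=[B_1]\times\dots\times[B_{h-1}]$, where $[B]=\{1,\dots,B\}$. Then $|\Sigma|\le\beta^{4^h}$. Put
$$L=\lceil\log(hq^2|\Sigma|^2)\rceil+1,\qquad\lambda=\frac q{gL}.$$
We have $L\ge\max(8,h)$ and $L=O(4^h\log(kM))$.

Let $C$ be a set of $q^2$ *columns*. We give each $\sigma\in\Sigma$ a linear order of $C$. For $0\le j\le h$, cutting this order into consecutive intervals of length $qg^j$ gives the *$j$-blocks* of $\sigma$.

**Lemma 7.** *The orders can be chosen so that, for all $\sigma'\ne\sigma$ and $1\le j<h$, a $0$-block of $\sigma'$ and a $j$-block of $\sigma$ share fewer than $Lg^j$ columns.*

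*Proof.* Choose the orders independently and uniformly. Put $\theta=Lg^j$. Two given blocks share at least $\theta$ columns with probability at most
$$\binom q\theta\Bigl(\frac{g^j}q\Bigr)^\theta\le(e/L)^\theta\le2^{-L}.$$
There are at most $hq^2|\Sigma|^2<2^L$ pairs of blocks to consider. □

Fix such orders. The terminal set is $X=C\times\mathbb Z_q$. A *row* is a function $f:C\to\mathbb Z_q$, which we identify with the $q^2$ terminals $(c,f(c))$. We write $f[I\leftarrow f']$ for the row equal to $f'$ on $I\subseteq C$ and to $f$ elsewhere. Apart from the root, the other nodes are the following.

- **Level $0$.** There is a node $(\sigma,I,f)$ for each $\sigma\in\Sigma$, each $0$-block $I$ of $\sigma$ and each row $f$. It has arcs to the $q$ terminals $(c,f(c))$ with $c\in I$.

- **Level $j$, for $1\le j\le h$.** There is a node $(\sigma_1,\dots,\sigma_{j-1};f_1,\dots,f_j)$ for each prefix of length $j-1$ of an element of $\Sigma$ and each sequence of $j$ rows. It has an arc *labelled* $(\tau,I)$ for each $\tau\in\Sigma$ extending its prefix and each $(j-1)$-block $I$ of $\tau$. If $j=1$, this arc goes to $(\tau,I,f_1)$. If $j\ge2$, it goes to
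$$(\sigma_1,\dots,\sigma_{j-2};\,f_1,\dots,f_{j-2},\,f_{j-1}[I\leftarrow f_j]).$$

- **Top nodes.** There is a node $u(\sigma;f_1,\dots,f_h)$ for each $\sigma\in\Sigma$ and each sequence of $h$ rows. It has arcs to the $q$ nodes $(\sigma;f_1,\dots,f_{h-1},f_h+z)$ of level $h$, where $z\in\mathbb Z_q$.

Arcs entering terminals weigh $0$, and arcs entering level $j$ weigh $qg^j$. Parallel arcs are merged, so an arc may carry several labels. By induction on the level, every terminal reachable from a node of level $j\ge1$ lies on one of that node's rows.

**Lemma 8.** *Every top node is the root of a tree spanning $X$ of cost at most $(h+1)k$.*

*Proof.* Start at $u(\sigma;f_1,\dots,f_h)$ and fix $z$. Assign the unique $h$-block $C$ to the corresponding child. Whenever a node of level $j\ge1$ is assigned a $j$-block $I$ of $\sigma$, take its $g$ arcs labelled $(\sigma,I')$ with $I'\subset I$, and assign $I'$ to the head of each.

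The last row of every node reached agrees with $f_h+z$ on its assigned block. So the nodes reached at level $0$ cover the row $f_h+z$. For each $j\in\{0,\dots,h\}$, the chosen arcs entering level $j$ cost at most $q^2$ in total. The $q$ rows $f_h+z$ cover $X$. □

### 4.3 Approximation ratio of tolerant floods

The next lemma says that a subgraph of small out-degree is useless for almost every top node.

**Lemma 9.** *Let $F$ be a subgraph of $H$ with out-degrees at most $M$, and let $u$ be a uniformly random top node. With probability at least $1-1/k^2$, every tree $T\subseteq F$ rooted at $u$, or at a node reachable from $u$ in $H$, satisfies*
$$\omega(T)\ge\lambda\,\bigl(k(T)-hq^2\bigr).\tag{2}$$

*Proof.* Write $u=u(\sigma;f_1,\dots,f_h)$.

*Addresses.* Let $1\le j<h$. A path of $G$ from $u$ to level $j$ can be described by an *address*. The address gives the shift $z$ and, for each $i=h,\dots,j+1$, describes the label $(\tau,I)$ of the arc leaving level $i$ by:

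- the coordinates $\tau_i,\dots,\tau_{h-1}$ (the earlier ones are those of $\sigma$);
- the rank of $I$ among the $(i-1)$-blocks of $\tau$.

The set of addresses does not depend on $u$. Its size is at most $q\prod_{i=j+1}^h(qB_i\cdots B_{h-1})$. Since $q\le\beta$, the logarithm of this number in base $\beta$ is at most
$$1+\sum_{i=j+1}^h\frac{4^{h-i+1}-1}3\le1+\frac49\,4^{h-j}\le4^{h-j}-1.$$
So there are at most $B_j/\beta$ addresses for level $j$.

*The hidden index.* Fix an address for level $j$, and let $(\tau,I)$ be the last label of its path. Then $I$ is a $j$-block of $\tau$, and $\tau_j=\sigma_j$. For some row $f'$, the path ends at
$$v=(\sigma_1,\dots,\sigma_{j-1};\,f_1,\dots,f_{j-1},\,f_j[I\leftarrow f']).\tag{3}$$

Condition on $\sigma$. This fixes all blocks along the path. Each entry of the last row of $v$ is copied from the same column of one of $f_j,\dots,f_{h-1},f_h+z$, and the blocks determine which one. So the $j$ rows of $v$ are independent and uniform, whatever $\sigma$ is. The prefix of $v$ does not involve $\sigma_j$. Hence $v$ is independent of $\sigma_j$.

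Call the address *exposed* if $F$ has an arc from $v$ to a level-$0$ node $(\sigma',J,f)$ with $\sigma'_j=\sigma_j$. This has probability at most $M/B_j$. Summing over levels and addresses, some address is exposed with probability at most $hM/\beta=1/k^2$. Assume from now on that none is.

*Charging.* Let $Z=f_1\cup\dots\cup f_{h-1}$, so that $|Z|\le hq^2$. If $T$ is rooted at a terminal or at level $0$, then $k(T)\le q$ and (2) is trivial. Otherwise, charge each terminal of $T$ outside $Z$ to the last arc $(v,w)$ of positive weight on its path in $T$. The node $w$ is either that terminal or a node of level $0$. It suffices to show that each arc weighs at least $\lambda$ times its number of charges.

- If $w$ is a terminal, the arc weighs at least $q$ and has one charge.
- If $w$ has level $0$, and $v$ is $u$ or has level $h$, the arc weighs at least $q^2/g$ and has at most $q$ charges.
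- Otherwise, $w=(\sigma',J,f)$ and $v$ has a level $j$ with $1\le j<h$. Choose an address leading to $v$, with last label $(\tau,I)$. By (3), every terminal outside $Z$ that is reachable from $v$ has its column in $I$. The address is not exposed, so $\sigma'_j\ne\sigma_j=\tau_j$. By Lemma 7, the number of charges is at most $|J\cap I|<Lg^j$. The arc weighs at least $qg^{j-1}=\lambda Lg^j$.

This proves (2). □

**Theorem 5.** *Let $h\ge2$ and $k=2^{3h^2}$. For every tolerant flood of width $M$, there is an acyclic instance with $k$ terminals on which the expected cost of the solution is at least*
$$\frac{k^{1/3}}{2^{O(\sqrt{\log k})}\log(kM)}\;\omega^* .$$
*If $M\le2^{k^{1/3}}$, the instance has at most $2^{k^{2/3+o(1)}}$ nodes.*

*Proof.* Put $t_0=\lambda/2$. Define a reference instance $\mathcal I_0$ by adding arcs of weight $t_0$ from $r$ to every terminal, and arcs of weight $k^2$ from $r$ to every top node. For a top node $u$, obtain $\mathcal I_u$ by lowering the weight of $(r,u)$ to $k$. All these instances have the same graph $H$. By Lemma 8, $\omega^*(\mathcal I_u)\le(h+2)k$.

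Run the algorithm on $\mathcal I_0$. By time $t_0$, a root arc receives at most $kt_0<k^2$. So every call stops at time $t_0$ and returns a single arc $(r,x)$. There are $k$ calls, and the total cost is $kt_0$. Let $F_i(t)$ be the union of the trees held at time $t$ of call $i$.

Choose $u$ uniformly, independently of this run. Let $\Delta$ be the total length, over all calls $i$, of the times $t\le t_0$ at which the conclusion of Lemma 9 fails for $F_i(t)$ and $u$. Then $\mathbb E\Delta\le kt_0/k^2\le1/4$. Hence $\Delta<1/2$ with probability at least $1/2$. Fix a node $u$ for which this holds with probability at least $1/2$ over the random bits.

Suppose that $\Delta<1/2$, and let $v$ be $u$ or a node reachable from $u$. At any time $t\le t_0$ at which the conclusion of Lemma 9 holds, condition 1 of Definition 4 gives
$$\lambda\bigl(k_v(t)-hq^2\bigr)\le\omega(T_v(t))\le\frac\lambda2\,k_v(t).$$
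Thus $k_v(t)\le2hq^2$ at these times. In every call, it follows that
$$\int_0^{t_0}k_v\le2hq^2t_0+k\Delta<\frac{hk}{gL}+\frac k2<k.$$

The arcs whose weights differ between $\mathcal I_0^\triangleright$ and $\mathcal I_u^\triangleright$ are root arcs entering such nodes $v$, and they weigh at least $k$ in both instances. None of them is saturated by time $t_0$. By induction on the calls, the run on $\mathcal I_u$ with the same random bits is identical to the run on $\mathcal I_0$, and costs $kt_0$.

The expected ratio on $\mathcal I_u$ is therefore at least
$$\frac{kt_0/2}{(h+2)k}=\frac q{4gL(h+2)}.$$
Here $q=k^{1/3}$, the denominator is $O(h\,8^h\log(kM))$, and $h=\sqrt{(\log k)/3}$. Finally, the number of nodes is at most $(h+2)\,q\,|\Sigma|\,q^{hq^2}+k+1$, which gives the size bound. □

## 5 Conclusion and perspectives

The algorithm $\mathrm{Greedy}_{\mathrm{FLAC}}^\triangleright$ of [1] has ratio $k$, and adding twins gives it the intended ratio $O(\sqrt k)$. No strict flood improves on this order. Tolerating degenerate flows lowers the exponent to $1/3$, and no tolerant flood of width $2^{k^{o(1)}}$ lowers it further. These are worst-case statements, and they do not affect the experimental findings of [1].

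The instances of Theorem 5 are very large. We do not know whether the exponent $1/3$ remains optimal when $n$ is polynomial in $k$.

Theorems 3 and 5 also rely on the flood ignoring the arcs that leave the root. They do not cover a flood guided by distances from the root. Since these distances are cheap to compute, such floods are the natural next candidates for a fast algorithm with a better guarantee.
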